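# The storage capacity of wide committee machines: Both $\sqrt{\log K}$ laws fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** A committee machine takes the majority vote of $K$ threshold neurons. Its storage capacity is the number of randomly labeled patterns that it can fit per weight. Since the 1990s, replica calculations have predicted that the capacity grows like $\sqrt{\log K}$ for both the treelike and the fully connected architecture, while the rigorous upper bound has remained of order $\log K$.

We determine the order of growth in both cases and find that the predictions are wrong in opposite directions. The capacity of the treelike machine stays between two positive constants, and is below $9.52$ for all large $K$. The capacity of the fully connected machine lies between $(\frac12-o(1))\log_2K$ and $(1+o(1))\log_2K$. The treelike upper bound adapts an argument that Hassani and Javanmard developed for adversarial training, with the adversary acting on the weights instead of the inputs.

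## 1. Introduction

The number of random labels that a model can fit is a basic measure of its size. For one threshold neuron the answer is two labels per weight [10]. The simplest network with a hidden layer is the committee machine, which outputs the majority of $K$ such neurons. In the *treelike* machine the neurons read disjoint parts of the input. In the *fully connected* machine they all read the same input. For both, the following question has been open since the late 1980s.

> *Does a wider committee store more patterns per weight, and if so, how many more?*

Existing work suggests three different answers.

- Counting dichotomies bounds the capacity by $(1+o(1))\log_2K$ [3, 20].
- Explicit constructions of fully connected networks store a constant number of patterns per weight [3, 5].
- Replica calculations predict $\frac{16}{\pi}\sqrt{\log K}$ for the treelike machine [21], and a larger multiple of $\sqrt{\log K}$ for the fully connected one [18, 24]. This has become the accepted answer [12, 28].

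We show that the capacity is $\Theta(1)$ for the treelike machine and $\Theta(\log K)$ for the fully connected machine.

Our starting point is the analysis of adversarially trained random features by Hassani and Javanmard [14]. They observe that a perturbation can switch a neuron only if the neuron starts near its threshold or is moved far. Anticoncentration limits the first kind, and an operator norm bound limits the second. Since the output weights are spread out, the few switches have little effect. Having disposed of the adversary, they pass to an equivalent Gaussian model and apply a Gaussian min-max theorem.

We let the adversary move the *weights*, from a point of a coarse net to a configuration that stores the data. This removes the fine scales responsible for the factor $\log K$ in the counting bound. It also points to a way of recovering that factor: the votes should nearly cancel, so that a few switches decide the output.

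Section 2 gives an overview and Section 3 reviews earlier work. The theorems are stated in Section 4 and discussed in Section 5. Section 6 divides the proof into steps, which are proved in the appendices.

## 2. An informal overview of the results

**Problem setting.** Let $K$ be odd, and let $W=(w_1,\dots,w_K)$ consist of unit vectors in $\mathbb R^d$. The machine outputs the sign of
$$
f_W(x)=\sum_{k=1}^K\operatorname{sign}\langle w_k,x_k\rangle\quad\text{(treelike)},\qquad
f_W(x)=\sum_{k=1}^K\operatorname{sign}\langle w_k,x\rangle\quad\text{(fully connected)}.
$$
A treelike pattern consists of $K$ independent $\mathsf N(0,I_d)$ blocks $x_1,\dots,x_K$. A fully connected pattern is one $\mathsf N(0,I_d)$ vector. Either machine has $Kd$ weights.

We draw $n=\lfloor\alpha Kd\rfloor$ independent patterns with independent uniform labels $y_i\in\{\pm1\}$. As in the replica calculations, we send $d\to\infty$ first and then let $K$ grow.

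**Results and discussion.** The table gives the largest feasible $\alpha$, to leading order in $K$.

| Machine | Earlier upper bound | Replica prediction | This paper |
|---|---|---|---|
| Treelike | $O(\log K)$ | $\frac{16}\pi\sqrt{\log K}$ | between $1/128$ and $9.52$ |
| Fully connected | $\log_2K$ | $\Theta(\sqrt{\log K})$ | between $\frac12\log_2K$ and $\log_2K$ |

In the treelike machine the votes on a fresh pattern are independent, so $f_W$ has typical size $\sqrt K$. We show that rounding the weights to a bounded number of bits changes $f_W$ by a small multiple of $\sqrt K$ on most training patterns, however the weights were chosen. Only a bounded number of bits per weight is therefore useful.

In the fully connected machine, two almost opposite neurons cancel outside a thin wedge. If the wedges have measure about $1/K$, then $f_W$ is small and the direction of each wedge matters to precision about $1/K$. Each pair then carries $d\log_2K$ bits, and we show that almost all of them can be used.

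## 3. Related work

The statistical mechanics of committee machines was developed in [2, 11]. Monasson and Zecchina [21] obtained the treelike $\sqrt{\log K}$ law by studying internal representations. The fully connected law is due to Urbanczik [24] and to Kwon and Oh [18]. Later work predicts a finite treelike capacity for activations such as ReLU [1, 28], and attributes the divergence for threshold neurons to their discontinuity [28].

On the rigorous side, Stojnic [23] improved the counting bound for treelike machines by Gaussian comparison on the input matrix. To our knowledge, no bound independent of $K$ has been stated. For fully connected networks, order $Kd\log K$ *specially placed* points can be shattered [22], but this says nothing about random points. For those, the constructions we know of use order $n/d$ neurons [3, 5].

The count of switching neurons in Step 1, and the plan of following it with Gaussian equivalence and a min-max comparison, come from [14]. There, the continuity of ReLU makes each switch cheap. A threshold neuron jumps, so we must also show that the switches cancel. Step 2 is the Lindeberg argument for free energies [7]. Step 3 uses Gordon's inequality [13] and the ground state formula for spherical spin glasses [9, 15].

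The lower bounds use different tools. Step 4 is in the spirit of the multistage majority rule of Kim and Roche [16]. Step 5 combines a second moment calculation like that for sparse regression codes [25], soft covering [27], and Baum's device for correcting $d$ patterns with two neurons [3].

## 4. Main results

We say that $W$ *stores* the sample if all preactivations are nonzero and $y_if_W(x_i)>0$ for every $i$. The abbreviation w.h.p. means with probability tending to one as $d\to\infty$, with $K$ and $\alpha$ fixed.

**Definition 4.1.** The lower capacity $\underline\alpha(K)$ is the supremum of those $\alpha$ for which some $W$ stores the sample w.h.p. The upper capacity $\overline\alpha(K)$ is the infimum of those $\alpha$ for which w.h.p. no $W$ does.

Define
$$
e_*=\sqrt{\frac2\pi}\Big(1+\int_{\pi/4}^{\pi/2}\sqrt{\tan u}\,du\Big)=\sqrt{\frac2\pi}\Big(1+\frac{\pi+2\log(1+\sqrt2)}{2\sqrt2}\Big).
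$$

**Theorem 4.2 (Treelike machine).** *For every odd $K$ we have $\underline\alpha(K)\ge1/128$. Moreover,*
$$
\limsup_{K\to\infty}\overline\alpha(K)\le2e_*^2<9.52 .
$$

**Theorem 4.3 (Fully connected machine).** *As $K\to\infty$,*
$$
\big(\tfrac12-o(1)\big)\log_2K\le\underline\alpha(K)\le\overline\alpha(K)\le(1+o(1))\log_2K .
$$

The last inequality is the classical one [20]. Each neuron realizes at most $(en/d)^d$ dichotomies, so the probability of storage is at most $(e\alpha K)^{Kd}2^{-n}$. This tends to zero when $\alpha>\log_2(e\alpha K)$.

## 5. Discussion

### 5.1. Separated neurons

The fully connected replica calculations take the overlaps between distinct neurons to be equal and of order $1/K$. One might hope that $\sqrt{\log K}$ is correct at least for such weights. It is not.

**Proposition 5.1.** *For $B\ge1$ and $r<1$ there is $\alpha_0(B,r)$ such that the following holds for every $K$ and $\alpha>\alpha_0$. W.h.p., no fully connected machine with $\|W\|_{\rm op}^2\le B$ and $\max_{k\ne l}|\langle w_k,w_l\rangle|\le r$ stores the sample.*

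The proof, in Appendix F, is a contraction argument of the kind used for margin bounds [17]. It also gives a short independent proof that the treelike capacity is bounded, without the explicit constant.

### 5.2. The number of neurons needed to memorize

Let $R=n/d$ be large. By Theorem 4.3, the smallest fully connected committee that fits random labels has between $(1-o(1))R/\log_2R$ and $(2+o(1))R/\log_2R$ neurons. Thus the constructions with order $R$ neurons are suboptimal for classification.

The lower bound on the number of neurons persists with biases and arbitrary output weights, because the number of Boolean functions of $K$ votes does not depend on $d$. On a finite sample, a threshold neuron can be reproduced by two ReLUs with biases and a constant. Hence $O(R/\log R)$ ReLUs also suffice.

### 5.3. A possible source of the treelike prediction

In Appendix C, the constant $e_*$ comes from a variational problem over concave functions $\phi$. Finitely many steps of replica symmetry breaking correspond to piecewise linear $\phi$. For threshold neurons, every such choice gives the value $+\infty$, whereas our choice $\phi(q)\asymp(1-q)^{3/4}$ gives a finite value. This suggests that the predicted divergence comes from stopping after finitely many steps. Our proofs do not rely on this interpretation.

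The theorems settle the orders of growth. They do not determine the leading constants.

## 6. Architecture of the proof

Steps 1–3 prove the upper bound in Theorem 4.2, and Step 4 proves its lower bound. Step 5 proves Theorem 4.3.

**Notation.** The letter $C$ denotes an absolute constant unless a dependence is indicated. Signs, positive parts and negative parts act coordinatewise.

In Steps 1–4 we multiply each pattern by its label, which preserves its law. Let $X_k\in\mathbb R^{n\times d}$ have rows $x_{ik}$, and put
$$
m(W)=K^{-1/2}\sum_{k=1}^K\operatorname{sign}(X_kw_k)\in\mathbb R^n .
$$
Storage means that all coordinates of $m(W)$ are positive. For $\eta\in(0,1/100)$, fix an $\eta$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le(3/\eta)^d$.

### 6.1. Step 1: Adversarial perturbations of the weights

**Proposition 6.1.** *Let $\alpha\ge1$ and $K\ge K_0(\eta)$. W.h.p.,*
$$
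\|m(W)-m(\widetilde W)\|_1\le C\eta^{1/4}n
$$
*for all $\widetilde W\in\mathcal N^K$ and all $W$ with nonzero preactivations and $\max_k\|w_k-\widetilde w_k\|_2\le\eta$.*

The bound does not involve $K$, so a single resolution $\eta$ serves for all large widths.

### 6.2. Step 2: Gaussian equivalence

The process $w\mapsto\operatorname{sign}\langle w,x\rangle$ is centered, with covariance $\xi(\langle w,w'\rangle)$, where
$$
\xi(q)=\tfrac2\pi\arcsin q .
$$
Let $G$ be a centered Gaussian process on $\mathcal N$ with this covariance. Take independent copies $G_{ik}$ and put $m_i^G(W)=K^{-1/2}\sum_kG_{ik}(w_k)$. For $\psi:\mathbb R\to[0,1]$ with three bounded derivatives, define
$$
L=\min_{W\in\mathcal N^K}\frac1n\sum_i\psi(m_i(W)),\qquad
L^G=\min_{W\in\mathcal N^K}\frac1n\sum_i\psi(m_i^G(W)).
$$

**Proposition 6.2.** *For $\alpha\ge1$ and every $\beta>0$,*
$$
|\mathbb EL-\mathbb EL^G|\le\frac{\log(3/\eta)}\beta+\frac{C(\beta,\psi)}{\sqrt K}.
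$$

### 6.3. Step 3: Min-max analysis of the Gaussian model

**Lemma 6.3.** *For every $\eta$, we have $\limsup_{d\to\infty}d^{-1/2}\,\mathbb E\max_{w\in\mathcal N}G(w)\le e_*$.*

**Proposition 6.4.** *For $\alpha>2e_*^2$ there is $\delta=\delta(\alpha)>0$ such that the following holds for all $K$ and $\eta$. W.h.p., every $W\in\mathcal N^K$ has $m_i^G(W)<-\delta$ for at least $\delta n$ indices $i$.*

**Proof of the upper bound in Theorem 4.2.** Fix $\alpha>2e_*^2$ and take $\delta$ as above. Choose $\psi$ equal to $1$ on $(-\infty,-\delta]$ and to $0$ on $[0,\infty)$. Then $\liminf_d\mathbb EL^G\ge\delta$.

Choose $\eta$ so that $C\eta^{1/4}\|\psi'\|_\infty<\delta/4$, with $C$ from Proposition 6.1. Choose $\beta$ so that $\log(3/\eta)/\beta<\delta/4$. For all large $K$, Proposition 6.2 gives $\liminf_d\mathbb EL\ge\delta/2$. Changing one pattern changes $L$ by at most $1/n$, so $L>\delta/4$ w.h.p. by McDiarmid's inequality.

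If $W$ stored the sample, then $\psi(m_i(W))=0$ for all $i$. On the event of Proposition 6.1, rounding $W$ to the net would give $L<\delta/4$. Hence w.h.p. no such $W$ exists. ∎

### 6.4. Step 4: Steering the votes of a treelike machine

**Lemma 6.5.** *Let $X\in\mathbb R^{n\times d}$ be standard Gaussian, and let $b\in[0,1]^n$ satisfy $\|b\|_2^2\le d/16$. One can couple $X$ with independent signs $v_i$ of means $b_i$ so that the following holds with probability $1-o(1)$, uniformly in $b$. Some $w$ with nonzero preactivations satisfies $\operatorname{sign}(Xw)\ge v$.*

Appendix D uses this lemma, one neuron at a time, to make the vote counts dominate random walks that are certain to end above zero.

### 6.5. Step 5: Thin wedges in a fully connected machine

Fix $\gamma\in(0,1/10)$, let $K$ be large in terms of $\gamma$, and set
$$
\alpha=\tfrac12(1-\gamma)^5\log_2K,\qquad M=\lfloor(1-\gamma)K/2\rfloor,\qquad\lambda=\log^4K,\qquad\omega=\tan\frac{\pi\lambda}{2M}.
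$$
From here on, $x^{(k)}$ is the $k$th coordinate of $x$, and $e_k$ is the corresponding basis vector.

A *frame* $A=(a_1,\dots,a_M)$ is an orthonormal system orthogonal to $e_1,\dots,e_M$. We associate with it the $2M$ neurons $\pm a_k+\omega e_k$, whose normalization does not affect their votes. The votes add up to $2g_A(x)$, where
$$
g_A(x)=\sum_{k\in S_A(x)}\operatorname{sign}x^{(k)},\qquad S_A(x)=\{k:|\langle a_k,x\rangle|<\omega|x^{(k)}|\}.
$$
For Gaussian $x$, each $k$ lies in $S_A(x)$ independently with probability $\frac2\pi\arctan\omega=\lambda/M$.

Put $\theta=K^{-(1-\gamma)}$. For two frames $A,A'$, call $k$ *locked* if $\langle a_k,a_k'\rangle^2\ge1-\theta^2$. Write $F_A=\operatorname{sign}g_A$, with $F_A=0$ where $g_A=0$.

**Lemma 6.6.** *If exactly $\rho M$ indices are locked, then*
$$
1+\mathbb E_x[F_A(x)F_{A'}(x)]\le2^{\rho/(1-\gamma)^2}\exp(K^{-\gamma/2}).
$$

We will later perturb the weights, so we again count the neurons that are close to switching. Let
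$$
N_A(x)=\#\big\{k:\big||\langle a_k,x\rangle|-\omega|x^{(k)}|\big|\le\omega/K\big\}.
$$
Call $x$ *crowded* if $|S_A(x)|+N_A(x)>\sqrt K$. Define
$$
\ell_A(x,y)=(1-yg_A(x))_++N_A(x)+K^{10}\mathbf 1\{x\text{ is crowded}\},\qquad H=\min_A\sum_i\ell_A(x_i,y_i).
$$

**Proposition 6.7.** *W.h.p., $H\le Cn/\log^2K$.*

**Proposition 6.8.** *W.h.p., the $2M$ neurons of a minimizing frame can be perturbed, and $O(K/\log K)$ pairs of neurons can be added, so that the total vote $f$ satisfies $y_if(x_i)\ge2$ for all $i$.*

**Proof of Theorem 4.3.** For large $K$, Proposition 6.8 uses fewer than $K$ neurons. Fill the remaining places with exactly opposite pairs and one further neuron, all generic. The total vote changes by one, so the sample is stored. Thus $\underline\alpha(K)\ge\frac12(1-\gamma)^5\log_2K$ for all large $K$, and $\gamma$ is arbitrary. ∎

## Appendix A. Proofs of Step 1

**Few votes switch.** Put $\tau=\eta^{2/3}$. A standard Gaussian lies in $[-\tau,\tau]$ with probability at most $\tau$. By Chernoff's bound, except with probability $K(3/\eta)^de^{-\tau n/3}$,
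$$
\#\{i:|\langle\widetilde w,x_{ik}\rangle|\le\tau\}\le2\tau n\qquad\text{for all }k\text{ and all }\widetilde w\in\mathcal N .
$$
Since $n\ge Kd$, this probability tends to zero for $K\ge K_0(\eta)$. Also $\max_k\|X_k\|_{\rm op}\le2\sqrt n$ w.h.p. Let $\mathcal E$ be the event that both statements hold.

If $w$ and $\widetilde w$ vote differently on $x_{ik}$, then either $|\langle\widetilde w,x_{ik}\rangle|\le\tau$ or $|\langle w-\widetilde w,x_{ik}\rangle|>\tau$. On $\mathcal E$, when $\|w-\widetilde w\|_2\le\eta$, the number of such $i$ is therefore at most
$$
2\tau n+4n\eta^2/\tau^2=tn,\qquad t:=6\eta^{2/3}.
$$

**The switches cancel.** Multiply the $x_{ik}$ by independent uniform signs $\varepsilon_{ik}$, which does not change the law of the data. Condition on original data in $\mathcal E$.

Let $\mathcal D_k$ be the set of vectors $\operatorname{sign}(X_kw)-\operatorname{sign}(X_k\widetilde w)$ over all admissible pairs $(w,\widetilde w)$. Each has Euclidean norm at most $2\sqrt{tn}$. For the new data, the supremum of $\|m(W)-m(\widetilde W)\|_1$ equals $\max_{s\in\{\pm1\}^n}Z_s$, where
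$$
Z_s=K^{-1/2}\sum_k\max_{D\in\mathcal D_k}\sum_is_i\varepsilon_{ik}D_i .
$$

Homogeneous halfspaces have VC dimension $d$. Hence $\mathcal D_k$ can be covered by $(C/u)^{Cd}$ balls of radius $u\sqrt n$ for $0<u\le2$. Dudley's inequality [26, Chapter 8] gives
$$
\mathbb EZ_s\le C\sqrt{Kn}\int_0^{2\sqrt t}\sqrt{d\log(C/u)}\,du\le Cn\sqrt{t\log(1/t)} .
$$

As a function of $\varepsilon$, the quantity $Z_s$ is convex and $2\sqrt{tn}$-Lipschitz. Concentration for convex functions [4, Theorem 6.10] gives
$$
\mathbb P(Z_s>\mathbb EZ_s+u)\le e^{-u^2/(32tn)} .
$$
Take $u=6n\sqrt t$ and sum over the $2^n$ choices of $s$. W.h.p., $\max_sZ_s\le Cn\sqrt{t\log(1/t)}\le C\eta^{1/4}n$. This proves Proposition 6.1. ∎

## Appendix B. Proofs of Step 2

The soft minimum
$$
-\frac1{\beta n}\log\sum_{W\in\mathcal N^K}\exp\Big(-\beta\sum_i\psi(m_i(W))\Big)
$$
lies between $L-\log(3/\eta)/\beta$ and $L$. The same holds in the Gaussian model. It therefore suffices to compare the expected soft minima. We replace the $nK$ sign processes by Gaussian processes one at a time.

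Consider the replacement at $(i,k)$, and condition on all other processes. Let $V$ be either version of the process at $(i,k)$. Let $a(W)$ be the contribution of the other $K-1$ neurons to coordinate $i$. Write $\langle\cdot\rangle$ for the Gibbs average over $W$ formed from the patterns other than $i$, and put $\Psi=e^{-\beta\psi}$.

Up to a term not involving $V$, the soft minimum is $-(\beta n)^{-1}\log R(K^{-1/2})$, where
$$
R(s)=\big\langle\Psi\big(a(W)+sV(w_k)\big)\big\rangle .
$$
We have $R\ge e^{-\beta}$, and $|R^{(j)}|\le C(\beta,\psi)\langle|V|^j\rangle$ for $j\le3$. Hölder's inequality gives
$$
|(\log R)'''(s)|\le C(\beta,\psi)\langle|V|^3\rangle\qquad\text{for all }s.
$$
The Gibbs weights do not depend on $V$, so $\mathbb E\langle|V|^3\rangle\le2$.

The second order Taylor polynomial of $\log R$ at zero has degree at most two in the values of $V$. Its expectation is the same for both versions, since their means and covariances agree. Each replacement thus changes the expectation by at most $C(\beta,\psi)n^{-1}K^{-3/2}$. Summing over $(i,k)$ proves Proposition 6.2. ∎

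## Appendix C. Proofs of Step 3

### C.1. Proof of Lemma 6.3

We use the ground state formula of [9, 15]. Let $\zeta$ be a polynomial with nonnegative coefficients and $\zeta(0)=0$. Let $G_\zeta$ be the centered Gaussian process on the unit sphere with covariance $\zeta(\langle w,w'\rangle)$. Then
$$
\lim_{d\to\infty}\frac{\mathbb E\max G_\zeta}{\sqrt d}=\inf_\phi\mathcal Q_\zeta(\phi),\qquad
\mathcal Q_\zeta(\phi)=\frac12\Big[\zeta'(0)\phi(0)+\int_0^1\Big(\zeta''\phi+\frac1\phi\Big)dq\Big].
$$
The infimum is over continuous, positive, nonincreasing, concave functions on $[0,1]$. In those references the linear term is written as an external field $h$. By rotation invariance, this is equivalent to taking $h^2=\zeta'(0)$.

The Taylor coefficients of $\xi$ are nonnegative and sum to one. Let $\zeta$ be a truncation of this series. In law, $G$ is the sum of $G_\zeta$ and an independent centered Gaussian process of variance $1-\zeta(1)$. Thus
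$$
\mathbb E\max_{\mathcal N}G\le\mathbb E\max G_\zeta+\sqrt{2(1-\zeta(1))\,d\log(3/\eta)} .\tag{C.1}
$$

Put $q_0=1/\sqrt2$ and $\phi(q)=\xi''(\max(q,q_0))^{-1/2}$, where $\xi''(q)=\frac2\pi q(1-q^2)^{-3/2}$. On $(q_0,1)$ this function is decreasing, and
$$
\frac{\phi''}\phi=\frac34\Big(\frac1{q^2}-\frac{q^2}{(1-q^2)^2}\Big)\le0 .
$$
Hence $\phi+c$ is admissible for every $c>0$. Let $c\downarrow0$, and use $\zeta'(0)=\xi'(0)$ and $\zeta''\le\xi''$. This gives
$$
\inf\mathcal Q_\zeta\le\mathcal Q_\xi(\phi)=\frac12\Big[\xi'(q_0)\phi(q_0)+\frac{q_0}{\phi(q_0)}\Big]+\int_{q_0}^1\sqrt{\xi''(q)}\,dq .
$$
Both terms in the bracket equal $\sqrt{2/\pi}$. The substitution $q=\sin u$ shows that the right side is $e_*$. In (C.1), send $d\to\infty$ and then let the degree of $\zeta$ tend to infinity. ∎

### C.2. Proof of Proposition 6.4

Gordon's inequality [13] states that for compact sets $U,V$ of unit vectors, a standard Gaussian matrix $\Gamma$, and standard Gaussian vectors $g,h$,
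$$
\mathbb E\min_{u\in U}\max_{v\in V}\langle v,\Gamma u\rangle\ge\mathbb E\max_{v\in V}\langle g,v\rangle-\mathbb E\max_{u\in U}\langle h,u\rangle .
$$

Fix $I\subset[n]$ of size $\lceil(1-\delta)n\rceil$. The processes $m_i^G$ are independent, identically distributed and of unit variance. We may therefore write $-m_I^G(W)=\Gamma u(W)$ with deterministic unit vectors $u(W)$.

Put $D_I=\min_W\|(m_I^G(W))_-\|_2$. Taking $V$ to be the nonnegative unit vectors gives
$$
\mathbb ED_I\ge(1-o(1))\sqrt{|I|/2}-\sqrt K\,\mathbb E\max_{\mathcal N}G
\ge\Big(\sqrt{\frac{1-\delta}2}-\frac{e_*}{\sqrt\alpha}-o(1)\Big)\sqrt n .
$$

Let $\kappa=1/\sqrt2-e_*/\sqrt\alpha>0$. Choose $\delta<\kappa/4$ so small that, for large $d$, the last expression exceeds $\frac34\kappa\sqrt n$ and there are at most $e^{\kappa^2n/10}$ sets $I$. This choice depends only on $\alpha$.

Since $D_I$ is $1$-Lipschitz in $\Gamma$, Gaussian concentration gives $\mathbb P(D_I\le\kappa\sqrt n/4)\le e^{-\kappa^2n/8}$. Hence w.h.p. $D_I>\delta\sqrt n$ for all $I$. If some $W$ had fewer than $\delta n$ coordinates below $-\delta$, a set $I$ avoiding them would have $D_I\le\delta\sqrt n$. ∎

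## Appendix D. Proofs of Step 4

### D.1. Proof of Lemma 6.5

The set $T=\{i:b_i>1/2\}$ has at most $d/4$ elements. Project the remaining rows onto the orthogonal complement of the rows in $T$. In an orthonormal basis, they form a standard Gaussian matrix $X'$ with at least $3d/4$ columns.

For $i\notin T$, let $t_i=\Phi^{-1}((1+b_i)/2)$, where $\Phi$ is the normal distribution function. Then $0\le t_i\le2b_i$, so $\|t\|_2\le\sqrt d/2$. Let $p=t/\|t\|_2$, or any nonnegative unit vector if $t=0$, and set $w'=X'^{\mathsf T}p$.

The matrix $(I-pp^{\mathsf T})X'$ is independent of $w'$. We can therefore construct a standard Gaussian vector $g$ such that
$$
X'w'/\|w'\|_2=g+\big(\|w'\|_2-\langle p,g\rangle\big)p .
$$
With probability $1-o(1)$ the coefficient of $p$ exceeds $\sqrt d/2$. The right side is then at least $g+t$ coordinatewise.

Put $v_i=\operatorname{sign}(g_i+t_i)$ for $i\notin T$, and draw the other $v_i$ independently with the required means. The rows in $T$ are linearly independent and orthogonal to $w'$. An arbitrarily small perturbation of $w'$ makes their votes positive and preserves all other votes. ∎

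### D.2. The lower bound in Theorem 4.2

Let $S_j$ be a simple random walk and put $h_k(z)=\mathbb E(z+S_{K-k})_+^2$. Consider the Doob transform that starts at zero and, at step $k$, moves from $z$ to $z\pm1$ with probability $h_k(z\pm1)/(2h_{k-1}(z))$.

Its law at time $k$ has density $h_k/h_0(0)$ with respect to the law of $S_k$, and $h_0(0)=K/2$. In particular, it is positive at time $K$.

Put $P=\sqrt{h_k(z+1)}$ and $Q=\sqrt{h_k(z-1)}$. By monotonicity and Minkowski's inequality, $0\le P-Q\le2$. The drift at step $k$ is $b_k(z)=(P^2-Q^2)/(P^2+Q^2)\in[0,1]$, and
$$
h_{k-1}(z)\,b_k(z)^2=\frac{(P^2-Q^2)^2}{2(P^2+Q^2)}\le(P-Q)^2\le4 .
$$
The mean squared drift is therefore at most $8/K$ at every step.

Run $n$ independent copies of this walk. If $\alpha<1/128$, the law of large numbers shows that w.h.p. the vector of drifts has squared norm at most $d/16$ at each of the $K$ steps.

Whenever this bound holds at step $k$, generate that step by applying Lemma 6.5 to $X_k$, conditionally on the past. Otherwise generate it independently of $X_k$. W.h.p. every vote is at least the corresponding step of the walk. All vote totals are then positive, so the sample is stored. ∎

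## Appendix E. Proofs of Step 5

### E.1. Proof of Lemma 6.6

Condition on $S=S_A(x)$ and $S'=S_{A'}(x)$. The signs of $x^{(1)},\dots,x^{(M)}$ remain independent and uniform, and $F_A,F_{A'}$ are their majorities over $S,S'$. Put $s_0=(1-\gamma)\lambda$, $U=S\cap S'$ and $t=\min(1,|U|/s_0)$.

Suppose that $|S|,|S'|\ge s_0$. Majority is odd and symmetric, and its total Fourier weight is at most one. Its weight at level one tends to $2/\pi<2/3$ as the number of variables grows. By symmetry, the subsets of $U$ carry at most a fraction $t^j$ of its weight at level $j$.

For large $K$, each of the two majorities thus has weight at most $(2t+t^3)/3$ on subsets of $U$. By Cauchy–Schwarz,
$$
\mathbb E[F_AF_{A'}\mid S,S']\le\frac{2t+t^3}3\le2^t-1 .\tag{E.1}
$$
For the last inequality, note that $(2^t-1)/t=\log2\int_0^12^{st}ds$ has second derivative below $2/3$ on $[0,1]$. Hence $(2^t-1)/t-(2+t^2)/3$ is concave there. It is positive at $0$ and vanishes at $1$.

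If $k$ is not locked, the joint density of $\langle a_k,x\rangle$ and $\langle a_k',x\rangle$ is at most $1/(2\pi\theta)$. This pair is independent of $x^{(k)}$, so $\mathbb P(k\in U)\le\omega^2/\theta$.

Consider the event that $\min(|S|,|S'|)<s_0$ or that $U$ contains an index that is not locked. Its probability is at most
$$
2e^{-\gamma^2\lambda/2}+M\omega^2/\theta\le\tfrac12K^{-\gamma/2}.
$$
Outside this event, $|U|$ is at most the number $Y$ of locked indices in $S$, and $Y\sim\mathrm{Bin}(\rho M,\lambda/M)$. By (E.1),
$$
1+\mathbb E[F_AF_{A'}]\le\mathbb E\,2^{Y/s_0}+K^{-\gamma/2}\le\exp\big(\rho\lambda(2^{1/s_0}-1)\big)+K^{-\gamma/2}.
$$
For large $K$, we have $\lambda(2^{1/s_0}-1)\le(\log2)/(1-\gamma)^2$. The claim follows. ∎

### E.2. Proof of Proposition 6.7

**A second moment bound.** Let $A,A'$ be independent uniform frames. Given $A'$ and $a_1,\dots,a_{k-1}$, the vector $a_k$ is uniform on the unit sphere of a space of dimension $D\ge d-2M+1$.

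For a uniform unit vector $u\in\mathbb R^D$, the variable $1-u_1^2$ has law $\mathrm{Beta}(\frac{D-1}2,\frac12)$. Rescaling its density gives $\mathbb P(1-u_1^2\le\theta^2)\le\theta^{D-1}$. So $k$ is locked with conditional probability at most $\theta^{d-2M}$. Lemma 6.6 now yields
$$
\mathbb E_{A,A'}\big(1+\mathbb E_x[F_AF_{A'}]\big)^n\le e^{nK^{-\gamma/2}}\Big(1+\theta^{d-2M}\,2^{n/((1-\gamma)^2M)}\Big)^M .\tag{E.2}
$$
Since $M>(1-\gamma)^2K/2$, we have
$$
\frac{\alpha K}{(1-\gamma)^2M}<(1-\gamma)\log_2K=\log_2(1/\theta).
$$
The last factor in (E.2) therefore tends to one as $d\to\infty$.

**Coupling with random labels.** Let $A$ be a uniform frame independent of the patterns $X$. Set $\hat y_i=F_A(x_i)$, replacing zeros by independent uniform signs. Let $Q_X$ be the law of $\hat y$ given $X$. Its density with respect to the uniform law $\mathsf U$ on $\{\pm1\}^n$ is
$$
\mathbb E_A\prod_i\big(1+y_iF_A(x_i)\big).
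$$
The second moment of this density under $\mathsf U$, averaged over $X$, is the left side of (E.2). Two applications of Jensen's inequality give
$$
\mathbb E_X\,\mathrm{KL}(Q_X\|\mathsf U)\le nK^{-\gamma/2}+o(1).
$$

Marton's inequality [19] states that a law $Q$ and a product law $\mathsf U$ on $n$ coordinates admit a coupling with expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(Q\|\mathsf U)/2}$. Apply it for each $X$, and use the coupling to draw $y$ given $(X,\hat y)$. Then $(X,y)$ has the law of the sample, $A$ is still independent of $X$, and
$$
\mathbb E\,\#\{i:y_i\ne\hat y_i\}\le nK^{-\gamma/4}.
$$

**The expected loss.** Since $g_A$ is integer valued,
$$
(1-y_ig_A(x_i))_+\le\mathbf 1\{g_A(x_i)=0\}+(1+|g_A(x_i)|)\,\mathbf 1\{y_i\ne\hat y_i\}.
$$
For a fixed frame, $\mathbb P(g_A=0)\le C/\sqrt\lambda$ and $\mathbb Eg_A^2=\lambda$. The variable $N_A$ is binomial with mean at most $2M\omega/K\le\omega$. Both $|S_A|$ and $N_A$ are thus binomial with mean at most $\lambda$. By Chernoff's bound, a pattern is crowded with probability at most $2\cdot2^{-\sqrt K/2}$.

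These estimates apply in the coupling because $A$ is independent of $X$. By Cauchy–Schwarz,
$$
\frac{\mathbb EH}n\le\frac C{\sqrt\lambda}+2\sqrt\lambda\,K^{-\gamma/8}+\omega+2K^{10}2^{-\sqrt K/2}\le\frac C{\log^2K}.
$$
Changing one labeled pattern changes $H$ by at most a constant depending on $K$. McDiarmid's inequality gives $H\le\mathbb EH+o(n)$ w.h.p. ∎

### E.3. Proof of Proposition 6.8

We use the following consequence of [6, Lemma 2.2]. Suppose that every $3s$ of the vectors $x_i/\sqrt d$ have a Gram matrix with spectrum in $[\frac34,\frac54]$. Then for every $T$ with $|T|\le s$ and every $c\in\mathbb R^T$, there is $\Delta\in\mathbb R^d$ with
$$
\langle\Delta,x_i\rangle=c_i\quad(i\in T),\qquad|\langle\Delta,x_i\rangle|\le\|c\|_2/\sqrt s\quad(i\notin T).\tag{E.3}
$$
Take $s=\lfloor d/K\rfloor$. For large $K$, the quantity $s\log(en/s)$ is an arbitrarily small multiple of $d$, so the Gram condition holds w.h.p. [26, Chapter 10]. Also, w.h.p. $\sum_i(x_i^{(k)})^4\le4n$ for every $k\le M$. We work on these events and that of Proposition 6.7.

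**Neutralizing the crowded patterns.** Let $A$ attain $H$, and let $T$ index its crowded patterns. Then $|T|\le nK^{-10}\le s$. For each $k$, apply (E.3) with $c_i=\omega x_i^{(k)}$ to obtain $\Delta_k$. By Cauchy–Schwarz, $\|c\|_2^2\le2\omega^2nK^{-5}$. Hence $|\langle\Delta_k,x_i\rangle|\le\omega/K$ for all $i\notin T$.

Replace the $k$th pair by $\pm a_k+\omega e_k-\Delta_k$. If necessary, perturb $a_k$ by an arbitrarily small amount so that no preactivation vanishes. Let $\tilde g_i$ be half the new total vote on $x_i$.

For $i\in T$ every pair cancels, so $\tilde g_i=0$. For $i\notin T$, only the pairs counted by $N_A(x_i)$ can change their votes. Thus $|\tilde g_i-g_A(x_i)|\le2N_A(x_i)$ and $|\tilde g_i|\le\sqrt K$. The integer deficits $r_i=(1-y_i\tilde g_i)_+$ consequently satisfy
$$
\sum_ir_i\le2H,\qquad\max_ir_i\le1+\sqrt K .
$$

**Correcting the deficits.** Let $J$ be a set of at most $d-1$ patterns. By general position, there is a vector $a$ orthogonal to these patterns and to no others. There is also a vector $b$ with $\langle b,x_i\rangle=y_i$ on $J$. For small $\epsilon>0$, the pair $\pm a+\epsilon b$ adds $y_i$ to $\tilde g_i$ on $J$ and adds zero elsewhere.

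For each integer $1\le j\le1+\sqrt K$, split $\{i:r_i\ge j\}$ into as few such sets as possible, and add one pair for each set. Afterwards $y_i\tilde g_i\ge1$ for all $i$. The number of added pairs is at most
$$
\frac{2H}{d-1}+1+\sqrt K=O\Big(\frac{\alpha K}{\log^2K}\Big)=O\Big(\frac K{\log K}\Big).
$$
This proves the proposition. ∎

## Appendix F. Proof of Proposition 5.1

Fix an admissible $W$, and let $Q$ be its Gram matrix. Write $\xi(q)=\sum_jc_jq^j$, where $c_j>0$ for odd $j$. Then
$$
\mathbb Ef_W^2=\sum_jc_j\sum_{k,l}Q_{kl}^j,
$$
and each inner sum is nonnegative by the Schur product theorem.

Choose an odd $j\ge3$ with $Br^{j-2}\le1/2$. Since $\sum_lQ_{kl}^2\le B$, the inner sum for this $j$ is at least $K/2$. Hence $\mathbb Ef_W^2\ge c_jK/2$.

For $z\sim\mathsf N(0,Q)$ with unit variances and $Q\preceq BI$, and for nonnegative functions $h_k$, the Gaussian Hölder inequality [8, Theorem 1] states that
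$$
\mathbb E\prod_kh_k(z_k)\le\prod_k\big(\mathbb E\,h_k(z_k)^B\big)^{1/B}.
$$
It gives $\mathbb Ee^{uf_W}\le e^{BKu^2/2}$, and so $\mathbb Ef_W^4\le CB^2K^2$. Therefore
$$
\mathbb E(yf_W)_-=\tfrac12\mathbb E|f_W|\ge\frac{(\mathbb Ef_W^2)^{3/2}}{2(\mathbb Ef_W^4)^{1/2}}\ge c(B,r)\sqrt K .\tag{F.1}
$$

On the other hand, halfspaces have Rademacher complexity at most $C\sqrt{d/n}$. Symmetrization and contraction give
$$
\mathbb E\sup_W\Big[\mathbb E(yf_W)_--\frac1n\sum_i(y_if_W(x_i))_-\Big]\le CK\sqrt{d/n}\le C\sqrt{K/\alpha}.\tag{F.2}
$$
By McDiarmid's inequality, the supremum is within $o(1)$ of its mean w.h.p. A storing $W$ has zero empirical loss, so (F.1) and (F.2) exclude it once $\alpha>(2C/c(B,r))^2$. ∎

For the treelike machine, (F.2) is unchanged and (F.1) holds for every $W$ by Khintchine's inequality. This is the second proof of boundedness mentioned in Section 5.1.
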